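# Online Rounding for Set Cover Matches the Integrality Gap with Release Dates up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online rounding for weighted set cover against an oblivious adversary. We give one algorithm that loses a factor $O(\omega)$, where $\omega$ is the offline integrality gap of the request sequence, maximized over subsequences, costs and release dates of the sets. The algorithm knows neither the set system nor $\omega$. Its loss is optimal up to a constant among algorithms that buy only sets in the support of the current fractional solution. For leasing problems with arbitrary validity intervals and prices, it is optimal up to a constant among all algorithms. If only the hereditary gap without release dates is bounded, the optimal worst-case loss is $\Theta(\log\log d)$, where $d$ is the largest number of sets covering a request. Consistency and robustness bounds of fractional learning-augmented algorithms transfer with these factors.

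## 1 Introduction

Randomized online covering algorithms, with or without predictions, are usually built in two steps. A primal-dual procedure maintains a fractional solution, and a rounding procedure turns it into purchases. The first step has a general theory (Buchbinder & Naor, 2009; Bamas et al., 2020). The second either loses a logarithmic factor or uses an argument designed for the constraints at hand.

Our starting point is the algorithm of Anonymous (n.d.) for the parking permit problem with three permit types. Its analysis is entirely fractional, and rounding is treated as free. The linear program of that problem has integral optima, so rounding is indeed free offline. We ask when good offline rounding implies good online rounding.

We answer this question up to a constant factor. The only obstacle is an offline one: a request cannot use a permit that enters the fractional solution later. Theorem 1 rounds online within a constant factor of the integrality gap with release dates, and shows that this is optimal for algorithms that stay in the fractional support. For leasing problems with arbitrary intervals and prices, the optimal online loss is therefore of the order of the ordinary integrality gap (Corollary 1). For general covering problems with bounded hereditary gap, Theorems 2 and 3 show that the optimal loss is $\Theta(\log\log d)$. The lower bound holds even when the linear program is integral.

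### 1.1 Problem definition

There is a finite set $V$ of permits with costs $c_v>0$. A request is a nonempty set $e\subseteq V$, namely the permits that can serve it. A sequence $\sigma=(e_1,\dots,e_n)$ is revealed one request at a time. After step $t$ the algorithm must own a permit in $e_t$, and purchases are final. This is online weighted set cover, with permits as the sets.

Write $d=\max_t|e_t|$, $x(e)=\sum_{v\in e}x_v$ and $c(x)=\sum_v c_vx_v$. The linear relaxation and its dual are

$$\min\{c(x):\ x(e_t)\ge1\ \ \forall t,\ x\ge0\},\qquad 
\max\Big\{\sum_t y_t:\ \sum_{t:\,v\in e_t}y_t\le c_v\ \ \forall v,\ y\ge0\Big\}.$$

The *hereditary gap* $\alpha=\alpha(\sigma)$ is the least number such that, for every subsequence and all nonnegative costs, the integer optimum is at most $\alpha$ times the fractional optimum. Positive costs give the same value by continuity. Deleting permits does not increase $\alpha$, since they can be given prohibitive costs.

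For release dates $r:V\to\{1,\dots,n,\infty\}$, obtain $\sigma^r$ by replacing each $e_t$ with $\{v\in e_t:r(v)\le t\}$ and dropping empty requests. The *gap with release dates* is

$$\omega=\omega(\sigma)=\max_r\alpha(\sigma^r).$$

Neither $\alpha$ nor $\omega$ increases on passing to a subsequence.

A *rounding algorithm* receives with $e_t$ a vector $x^t$, where

$$0=x^0\le x^1\le\dots\le x^n,\qquad x^t(e_t)\ge1.$$

The input is fixed before the algorithm makes its random choices. The algorithm has *loss* $\beta$ if its expected cost is at most $\beta\,c(x^n)$. It is *supported* if it buys $v$ at step $t$ only when $x_v^t>0$.

### 1.2 Prediction model

A prediction $\Pi$ is a nondecreasing sequence of nonnegative vectors $\Pi^t$ with $\Pi^t(e_t)\ge1$, revealed online. Its cost is $c(\Pi)=c(\Pi^n)$. Binary advice on yearly and weekly permits, completed by daily permits, is an integral prediction. A fractional prediction can express uncertain advice.

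An algorithm is *$\gamma$-consistent* if its expected cost is always at most $\gamma\,c(\Pi)$. It is *$R$-robust* if its expected cost is always at most $R\cdot OPT$.

### 1.3 Related work

Alon et al. (2009) introduced online set cover. Buchbinder & Naor (2009) gave an $O(\log d)$-competitive fractional algorithm, whose update rule we use. Rounding by independent thresholds loses $O(\log n)$. For the parking permit problem, Meyerson (2005) rounds with constant loss, and Coester & Turoczy (2026) round without loss.

The closest online work is Bhore et al. (2026). They bring the quasi-uniform sampling of Varadarajan (2010) and Chan et al. (2012) online, and obtain the ratio $O(\log|V|\log\log|V|)$ for systems of linear shallow-cell complexity. Hathcock et al. (2026) apply rounding of this kind to connectivity augmentation. Their rounding bounds the purchase probability of each permit, whereas ours bounds the total cost. We need no geometric hypothesis, and our bounds do not depend on $|V|$ or $n$.

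Covering with release dates is the priority covering problem of Chakrabarty et al. (2010), with time as the priority. Pálvölgyi (2026) proved offline that hereditary colorability of large edges bounds the weighted integrality gap. His proof also examines the dual packings that survive a random sample, and Lemma 3 below is of the same kind.

Double sampling goes back to Vapnik & Chervonenkis (1971). The rectangles in Theorem 3 come from Pach & Tardos (2013), and hiding a set behind a random string is a standard device in online lower bounds.

## 2 A primal-dual rounding algorithm

The algorithm has levels $j=0,1,\dots$, each with a fractional vector $X_j$. A level samples permits independently and passes the requests that its sample misses to the next level. The next level covers them fractionally by a primal-dual update that starts from $X_j/8$. We show that the expected fractional cost halves from each level to the next.

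**Algorithm 1** Online rounding with parameters $s\ge1$ and $\theta\in\{0,1\}$

1. Set all $X_j\leftarrow0$. Let $q_{jv}$ be independent exponential variables of mean 1, drawn when first needed.
2. Receive $(e_t,x^t)$. Set $X_0\leftarrow x^t$ and $j\leftarrow0$.
3. Buy every $v$ with $sX_{j,v}>q_{jv}$.
4. If $sX_{j,v}>q_{jv}$ for some $v\in e_t$, go to step 2.
5. Set $X_{j+1}\leftarrow\max(X_{j+1},X_j/8)$ coordinatewise.
6. While $X_{j+1}(e_t)<1$, raise a dual variable of this request at rate 1, and raise each $X_{j+1,v}$, $v\in e_t$, at rate $(X_{j+1,v}+\theta/|e_t|)/c_v$.
7. Set $j\leftarrow j+1$ and go to step 3.

Step 6 terminates because it starts with $X_{j+1}(e_t)\ge1/8$. A request reaches level $j$ with probability at most $e^{-sj}$, so it visits $O(1)$ levels in expectation. For $\theta=0$ the algorithm is supported.

**Theorem 1.**

*(a) For $\theta=0$ and $s\ge4800\lceil12\omega\rceil$, Algorithm 1 has loss $2s$.*

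*(b) There is a supported rounding algorithm with loss $O(\omega)$ that is not given $\omega$.*

*(c) For every $\sigma$ and $\varepsilon>0$ there are a subsequence, costs and a fractional input on which every supported algorithm pays at least $\omega(\sigma)-\varepsilon$ times the fractional cost, even if it knows the input in advance.*

We first analyze one level. Condition on the thresholds of the preceding levels. The level then receives a fixed subsequence of the requests, with nondecreasing feasible vectors. We may assume that this subsequence is nonempty. Denote the input again by $(e_t,x^t)$, $t=1,\dots,n$, and put $x=x^n$.

An *atom* is a pair $(v,i)$ of positive mass $\xi(v,i)=x_v^i-x_v^{i-1}$. The *body* and the *head* of request $t$ are the sets of atoms

$$B_t=\{(v,i):v\in e_t\},\qquad H_t=\{(v,i):v\in e_t,\ i\le t\}.$$

Thus $\xi(H_t)\ge1$ and $\xi(B_t)=x(e_t)$. A *point* is a copy of an atom. A set of points may contain several copies of one atom, and intersections count all of them.

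A *sample of rate $\lambda$* contains independently a Poisson number of copies of each atom $a$, with mean $\lambda\xi(a)$. View the threshold of a permit as the first arrival of a Poisson process. This couples the level with a sample of rate $s$, so that request $t$ is passed on exactly when the sample misses $H_t$.

Let $h$ be a positive integer and let $k\le\infty$. We use the following property.

> $P(h,k)$: every finite set $W$ of points with nonnegative weights has a subset $T$ of at most half its weight that meets every head $H_t$ with $|H_t\cap W|\ge h$ and $|B_t\cap W|\le k$.

**Lemma 1.** *Property $P(\lceil12\omega\rceil,\infty)$ holds.*

*Proof.* Order the points of each permit by time. If a permit has at least four points, put the lightest of its first four into $T$. This uses at most a quarter of the weight, and meets every head that contains four points of one permit.

Any other head with at least $12\omega$ points contains the first points of at least $4\omega$ permits. Give each permit the time of its first point as its release date, and the weight of that point as its cost. Permits without points get release date $\infty$. The value $1/(4\omega)$ on every released permit covers the remaining heads fractionally. By the definition of $\omega$, some set of first points with at most a quarter of the weight meets them all. Add it to $T$. ∎

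A family $\mathcal S$ *shatters* $U$ if every subset of $U$ equals $S\cap U$ for some $S\in\mathcal S$.

**Lemma 2.** *If $\mathcal S$ contains more than half of the subsets of a finite weighted set $W$, then $\mathcal S$ shatters a set with at least half the weight of $W$.*

*Proof.* Every finite family $\mathcal S$ shatters at least $|\mathcal S|$ sets (Pajor, 1985). Hence it shatters some set together with its complement. Take the heavier of the two. ∎

Let $\mu_t$ be $\xi$ restricted to $H_t$ and normalized to a probability distribution. For a set $J$ of request indices, let $C(J)$ be the convex hull of $\{\mu_t:t\in J\}$. The next lemma says that a sample moves this hull away from any prescribed distribution.

**Lemma 3.** *Assume $P(h,k)$ and put $\lambda=8h$. Suppose that $1+\lambda\xi(B_t)\le k/32$ for all $t\in J$. For a sample $N$ of rate $\lambda$, let*

$$J(N)=\{t\in J:\ N\cap H_t=\emptyset,\ |N\cap B_t|\le k/2\}.$$

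*Fix a distribution $\mu$ on the atoms. Let $\delta$ be the total variation distance from $\mu$ to $C(J(N))$, with $\delta=1$ if $J(N)$ is empty. Then $\mathbb E\delta\ge1/8$.*

*Proof.* For each $N$ fix a closest convex combination $\sum_{t\in J(N)}w_t\mu_t$. The sum is empty if $J(N)$ is empty. Put

$$f=\frac{\mu}{\xi},\qquad g_N=\sum_{t\in J(N)}\frac{w_t}{\xi(H_t)}\mathbf 1_{H_t}.$$

Then $\delta=\sum_a\xi(a)\,(f(a)-g_N(a))_+$.

Let $N'$ be an independent sample of rate $\lambda$. Obtain $g_{N,N'}$ from $g_N$ by deleting the terms with $|N'\cap B_t|>k/2$, and put

$$\Delta(N,N')=\sum_{p\in N'}\big(f(p)-g_{N,N'}(p)\big)_+ .$$

For $t\in J$,

$$\mathbb E\big[|N'\cap H_t|\,\mathbf 1_{|N'\cap B_t|>k/2}\big]
\le\frac2k\,\mathbb E\big[|N'\cap H_t|\,|N'\cap B_t|\big]
=\frac2k\,\lambda\xi(H_t)\big(1+\lambda\xi(B_t)\big)\le\frac{\lambda\xi(H_t)}{16}.$$

Consequently

$$\mathbb E\Delta\le\lambda\,\mathbb E\delta+\lambda/16. \tag{1}$$

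For a lower bound, condition on the disjoint union $W$ of $N$ and $N'$. Then $N$ is a uniformly random subset of $W$. Let $\bar\Delta$ be the conditional mean of $\Delta$. More than half of the sets $S\subseteq W$ satisfy $\Delta(S,W\setminus S)\le2\bar\Delta$. Call them good.

By Lemma 2, the good sets shatter some $U$ with $f(U)\ge f(W)/2$. Apply $P(h,k)$ to $U$ with weights $f$ to obtain $T$, and choose a good $S$ with $S\cap U=T$.

Consider an index $t$ that occurs in $g_{S,W\setminus S}$. Its head misses $T$, and $|B_t\cap U|\le k$. Therefore $|H_t\cap U|<h$. Since $\sum_t w_t/\xi(H_t)\le1$, the sum of $g_{S,W\setminus S}$ over $U$ is at most $h$. As $U\setminus T\subseteq W\setminus S$, we get

$$2\bar\Delta\ge\Delta(S,W\setminus S)\ge f(U\setminus T)-h\ge f(W)/4-h.$$

Since $\mathbb Ef(W)=2\lambda$, this gives $\mathbb E\Delta\ge\lambda/4-h/2=3\lambda/16$. Compare with (1). ∎

**Lemma 4.** *Assume $P(h,k)$ and $s\ge4800h$. Assume also that either $k=\infty$, or $\theta=1$ and $k\ge4\cdot10^5\,h\ln(1+d)$. Then the final vector $z$ of the next level satisfies $\mathbb E\,c(z)\le c(x)/2$.*

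*Proof.* We show that the missed requests are far from the cost distribution in relative entropy, and that this forces their dual variables to be small.

*Step 1: entropy.* Define the distribution $\nu(v,i)=c_v\xi(v,i)/c(x)$ and put

$$\kappa(J)=\min_{\mu\in C(J)}\mathrm{KL}(\mu\|\nu)\ge0,\qquad\kappa(\emptyset)=\infty.$$

If $\mu$ attains this minimum, then every $\mu'\in C(J)$ satisfies

$$\mathrm{KL}(\mu'\|\nu)\ge\kappa(J)+\mathrm{KL}(\mu'\|\mu)\ge\kappa(J)+2\,\|\mu'-\mu\|_{TV}^2. \tag{2}$$

These are the projection inequality of Csiszár (1975) and Pinsker's inequality.

The sample of rate $s$ contains 600 independent samples $N_1,\dots,N_{600}$ of rate $\lambda=8h$. Let $J_0$ consist of all $t$ with $1+\lambda\xi(B_t)\le k/32$, and put $J_i=J_{i-1}(N_i)$.

Whenever $J_{i-1}$ is nonempty, apply Lemma 3 to its minimizer. Then $\mathbb E\delta^2\ge1/64$, and by convexity

$$\mathbb Ee^{-2\delta^2}\le1-(1-e^{-2})/64\le e^{-1/75}.$$

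By (2), each sample multiplies $\mathbb Ee^{-\kappa(J_i)}$ by at most $e^{-1/75}$. Writing $\kappa=\kappa(J_{600})$, we obtain

$$\mathbb Ee^{-\kappa}\le e^{-8}<1/1600. \tag{3}$$

*Step 2: the dual variables.* Fix the outcome of the sample. Let $y_t$ be the dual variable raised in step 6, with $y_t=0$ if request $t$ is not passed on. Let $Y_1$ be the sum of $y_t$ over $J_{600}$, and let $Y_2$ be the sum over the other requests. Put $\bar z=\max(z,x/8)$ and $\rho=8c(\bar z)/c(x)\ge1$.

The jumps of coordinate $v$ in step 5, and its final jump to $\bar z_v$, are disjoint parts of $[0,x_v/8]$. In step 6 the cost grows at rate at most 2. Hence

$$c(\bar z)\le c(x)/8+2Y_1+2Y_2. \tag{4}$$

Fix an atom $(v,i)$. While a request $t\ge i$ containing $v$ is in step 6, coordinate $v$ is at least $x_v^i/8$, and its logarithm grows at rate at least $1/c_v$. So

$$\sum_{t:\,(v,i)\in H_t}y_t\le c_vL(v,i),\qquad\text{where } L(v,i)=\ln\frac{8\bar z_v}{x_v^i}. \tag{5}$$

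We have $\ln^2u\le3\sqrt u$ for $u\ge1$, and $\sum_i\xi(v,i)/\sqrt{x_v^i}\le2\sqrt{x_v}$. With the Cauchy–Schwarz inequality these give

$$\sum_a\nu(a)L(a)^2\le\frac6{c(x)}\sum_vc_v\sqrt{8\bar z_vx_v}\le6\sqrt\rho.$$

Suppose that $Y_1>0$, and let $\mu=\sum_{t\in J_{600}}y_t\mu_t/Y_1\in C(J_{600})$. By (5), $\mu(a)/\nu(a)\le L(a)c(x)/Y_1$. Jensen's inequality now gives

$$e^\kappa\le\sum_a\frac{\mu(a)^2}{\nu(a)}\le6\sqrt\rho\,\Big(\frac{c(x)}{Y_1}\Big)^2 .$$

Therefore, also when $Y_1=0$,

$$2Y_1/c(x)\le5\sqrt\rho\,e^{-\kappa/2}\le\rho/16+100e^{-\kappa}.$$

Substituting into (4) yields $c(\bar z)\le(1/4+200e^{-\kappa})c(x)+4Y_2$. By (3),

$$\mathbb E\,c(z)\le\tfrac38c(x)+4\,\mathbb EY_2. \tag{6}$$

*Step 3: large bodies.* If $k=\infty$, every passed request lies in $J_{600}$. Then $Y_2=0$, and we are done.

Otherwise $\theta=1$. While coordinate $v$ is raised in step 6, its value $u$ is at most 1, and $\ln(u+1/d)$ grows at rate at least $1/c_v$. Thus

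$$\sum_{t:\,v\in e_t}y_t\le c_v\ln(1+d). \tag{7}$$

A passed request outside $J_{600}$ either has $\lambda x(e_t)>k/64$, or has more than $k/2$ points of some $N_i$ in its body. Let $n_v$ count the points of permit $v$ in all 600 samples. The vector with coordinates $(64\lambda x_v+2n_v)/k$ covers all these requests, and its expected cost is $1264\lambda c(x)/k$. By (7) and weak duality,

$$\mathbb EY_2\le1264\lambda\ln(1+d)\,c(x)/k\le c(x)/32.$$

Together with (6), this proves the lemma. ∎

*Proof of Theorem 1.* (a) Lemmas 1 and 4 apply at every level, so the final vectors satisfy $\mathbb E\,c(X_j)\le2^{-j}c(x^n)$. The thresholds of level $j$ are independent of $X_j$. Hence that level pays at most $s\,\mathbb E\,c(X_j)$ in expectation. Sum over $j$.

(b) Let $s_0$ be the bound on $s$ in (a). Phase $p\in\mathbb Z$ consists of the steps with $2^{p-1}<c(x^t)\le2^p$. Start each phase with $i=0$. Simulate a fresh copy of Algorithm 1 with $s=2^i$ from the beginning of the input, and copy its purchases as long as its total cost is at most $8\cdot2^{i+p}$. When it exceeds this budget, discard it and repeat with $i+1$.

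If $2^i\ge s_0$, then by (a) and Markov's inequality the copy exceeds its budget during the phase with probability at most $1/4$. These events are independent for different $i$, while the budgets only double. The phase therefore costs $O(s_02^p)$ in expectation. The sum over the phases is $O(s_0\,c(x^n))$.

(c) Choose release dates $r$, a subsequence of $\sigma^r$ and positive costs with gap at least $\omega-\varepsilon$. Let $x^*$ be a fractional optimum. Present the corresponding original requests, with $x_v^t=x_v^*$ for $t\ge r(v)$ and $x_v^t=0$ otherwise. A supported algorithm serves every request by a released permit, so it pays at least the integer optimum with release dates. ∎

In the *leasing problem* over a set system, a permit is a set of the system together with a validity interval. A demand for an element at time $t$ is served by the permits that contain the element and are valid at $t$. Intervals and prices are arbitrary. Upper bounds on $n$, $|V|$ and $d$ may be imposed.

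**Corollary 1.** *If a leasing problem has worst-case integrality gap $\alpha^*<\infty$, then its optimal worst-case online rounding loss, over all algorithms, lies between $\alpha^*$ and $O(\alpha^*)$.*

*Proof.* A release date shortens a validity interval or deletes a permit. The result is another instance of the same problem, so $\omega\le\alpha^*$. For the lower bound, let every $x^t$ be the fractional optimum of an instance whose gap approaches $\alpha^*$. ∎

**Remark 1.** The algorithm never calls an offline rounding procedure, so a nonconstructive bound on the gap is enough. For parking permits the constraint matrix has consecutive ones in each column, also after adding release dates, and hence $\omega=1$. For covering the edges of a tree by paths, $\omega=O(1)$ by the bound of Chan et al. (2012) for priority tree cover.

## 3 Rounding under the hereditary gap

We now assume only a bound on $\alpha$, and allow purchases outside the support. Logarithms written $\log$ are binary.

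**Theorem 2.** *For $d\ge4$ there is a rounding algorithm with loss $O(\alpha^3\log(\alpha\log d))$. It is not given $\alpha$, $d$ or the set system.*

Call a family $\mathcal G$ of subsets of a finite set $W$ *$h$-halvable* if every nonnegatively weighted $U\subseteq W$ has a subset of at most half its weight that meets all $G\in\mathcal G$ with $|G\cap U|\ge h$.

**Lemma 5.** *Let $\mathcal G$ be $h$-halvable, let $a=16h\le k$, and suppose that all members of $\mathcal G$ have size at most $k$. Then there is a loopless directed graph on $W$, with out-degrees at most $k^{2a}$, in which every $a$-element subset of a member of $\mathcal G$ spans an arc.*

*Proof.* For each such subset $I$ fix a member $G(I)\supseteq I$. For a measure $p$ on these subsets put

$$\gamma_v=\max_{u\ne v}p\{I:u,v\in I\},\qquad\Gamma(p)=\sum_v\gamma_v.$$

We claim that every probability measure has $\Gamma(p)\ge\varepsilon:=(2k)^{-a}/(3a^2)$.

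First suppose that some set $W_1$ satisfies $G(I)\cap W_1=I$ for all $I$ in the support of $p$. We show that then $\Gamma(p)>2^{-a}a^{-2}$.

Put $m_v=p\{I:v\in I\}$, so that $\sum_v m_v=a$. For a uniformly random $A\subseteq W_1$ let

$$F_v(A)=2^{a-1}\,p\{I:\ v\in I,\ I\setminus\{v\}\subseteq A\}.$$

Its mean is $m_v$. Only pairs of sets that share a point other than $v$ contribute to its variance, which is therefore at most $a2^am_v\gamma_v$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_v|F_v-m_v|\le a\sqrt{2^a\,\Gamma(p)}.$$

If $\Gamma(p)\le2^{-a}a^{-2}$, more than half of the sets $A$ have $\sum_v|F_v-m_v|\le2$. By Lemma 2 they shatter some $U\subseteq W_1$ with $m(U)\ge a/2$. Let $T$ be the subset of $U$ given by halvability for the weights $m$. Take one of these sets $A$ with $A\cap U=U\setminus T$.

For every $I\subseteq A$ in the support, $G(I)\cap U=I\cap U$ misses $T$, so $|I\cap U|<h=|I|/16$. Therefore

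$$\frac a4-2\le\sum_{v\in A\cap U}F_v(A)\le\frac1{16}\sum_{v\in A}F_v(A)\le\frac{a+2}{16}.$$

This is false for $a\ge16$.

For general $p$, put each point into $W_1$ independently with probability $1/k$. Then $G(I)\cap W_1=I$ with probability at least $k^{-a}/3$. So for some $W_1$, the sets $I$ with this property have mass at least $k^{-a}/3$. Since $\Gamma$ is monotone and homogeneous, the claim follows.

By the minimax theorem, there are probability vectors $\pi(v,\cdot)$ on $W\setminus\{v\}$ such that $\sum_{u,v\in I,\,u\ne v}\pi(v,u)\ge\varepsilon$ for every $I$. Draw the arc $v\to u$ when $\pi(v,u)\ge\varepsilon/a^2$. Every $I$ spans an arc, and the out-degrees are at most $3a^4(2k)^a\le k^{2a}$. ∎

*Proof of Theorem 2.* Put $h=\lceil12\alpha\rceil$ and $a=16h$, and let $k\ge a$ be an integer. We first prove $P(2ab,k)$ for $b=\lceil30ah\ln k\rceil$.

Fix a weighted set $W$ of points. Consider only the requests with $|B_t\cap W|\le k$, and let $\mathcal G$ consist of their sets $B_t\cap W$. The proof of Lemma 1, applied to bodies and with all finite release dates equal to 1, shows that $\mathcal G$ is $h$-halvable.

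If $\mathcal G$ shatters $U$, halve $U$ with unit weights. The complement of the chosen subset is a trace that misses it, so $|U|/2\le h-1$. By the Sauer–Shelah lemma, $\mathcal G$ therefore has at most $(q+1)^{2h-2}$ traces on any $q$ points.

Take the graph of Lemma 5, and let $Q_v$ consist of a point $v$ and its out-neighbors. A head is a body cut at a time threshold. Hence the number of distinct sets $H_t\cap Q_v$ is at most $(k^{2a}+2)^{2h}\le k^{6ah}$.

Choose $S\subseteq W$ by keeping each point independently with probability $1/4$. Let $T$ consist of $S$ and of all $v$ for which $S$ misses some set $H_t\cap Q_v$ of size at least $b$. Each point lies in $T$ with probability at most

$$1/4+k^{6ah}(3/4)^b\le1/2.$$

So some outcome has at most half the weight of $W$.

Now let $H=H_t\cap W$ have at least $2ab$ points. The graph has no independent set of size $a$ in $H$. By Turán's theorem, $H$ spans at least $|H|(|H|/a-1)/2$ arcs. Some $v\in H$ thus has $|H\cap Q_v|\ge|H|/(2a)\ge b$. Either $S$ meets $H$ or $v\in T$. This proves $P(2ab,k)$.

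We have $2ab=O(\alpha^3\ln k)$. Take $k=\lceil(C\alpha^3\ln(1+d))^2\rceil$ with a sufficiently large absolute constant $C$. Then Lemma 4 applies with $\theta=1$ for all $s\ge9600ab=O(\alpha^3\log(\alpha\log d))$. The arguments for Theorem 1(a) and (b) finish the proof. ∎

**Theorem 3.** *Every randomized rounding algorithm, supported or not, has worst-case loss $\Omega(\log\log d)$ on sequences with unit costs, $\alpha=1$ and requests of size at most $d$.*

*Proof.* Fix $\ell\ge4$. Consider pairs $(p,\tau)$ of $\ell$-bit strings, where $p$ is a place and $\tau$ is a day. Days are ordered lexicographically.

*Rectangles.* For $1\le i\le\ell$ and strings $u,w$ of lengths $\ell-i$ and $i-1$, let $Q(u,w)$ contain the pairs in which $p$ begins with $u0$ and $\tau$ begins with $w0$. Its places form its *zone*, and its days form an interval. There are $M=\ell2^{\ell-1}$ rectangles. Call a pair *heavy* if it lies in at least $\ell/4$ of them.

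We show that any set $T$ of rectangles covering the heavy pairs has $|T|>M/2$. For each place $p$, build a day $\tau$ bit by bit. At step $i$ the state is $(ub,w)$, where $ub$ is the prefix of $p$ of length $\ell-i+1$, $b$ is a bit, and $w=\tau_1\dots\tau_{i-1}$. Put $\tau_i=1-b$ if $Q(u,w)\in T$, and $\tau_i=b$ otherwise. The next state is $(u,w\tau_i)$.

The resulting $2^\ell$ pairs lie in no rectangle of $T$, so they are not heavy. Every step is a bijection on states, so every state $(u0,w)$ is reached. Hence every rectangle outside $T$ contains one of these pairs. This gives $M-|T|<2^\ell\cdot\ell/4=M/2$.

*The input.* Divide each day into $M$ rounds, and number all rounds consecutively. Let $\eta$ be a uniformly random string with one bit per round. Let $j(Q)$ be the first round of the first day of $Q$. The permits are the pairs $(Q,\zeta)$ with $\zeta\in\{0,1\}^{j(Q)}$, each of cost 1.

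In round $j$ of day $\tau$, issue one request for each heavy pair $(p,\tau)$. It contains $(Q,\zeta)$ exactly when

- $p$ lies in the zone of $Q$,
- $\tau$ is not after the last day of $Q$, and
- $\zeta$ agrees with $\eta$ in the first $\min\{j,j(Q)\}$ bits.

From round $j(Q)$ on, the fractional solution gives the value $4/\ell$ to $(Q,\eta_1\dots\eta_{j(Q)})$. It is feasible and costs at most $4M/\ell$. The input up to round $j$ depends only on $\eta_1,\dots,\eta_j$.

*The gap is 1.* For fixed $\eta$, each permit serves the requests in its zone up to some last round. Any two zones are nested or disjoint. Suppose that a submatrix of the constraint matrix is the incidence matrix of a cycle of length at least 3. Take its permit with the smallest zone, and the later of the two requests of that permit. The other permit of that request has a zone containing the first zone, so it also serves the earlier request. This is impossible in such a cycle.

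The matrix is therefore balanced. Covering programs with balanced matrices have integral optima (Berge, 1972), so $\alpha=1$.

*The cost.* Fix a deterministic algorithm and let $A$ be its number of purchases. Let $Z$ count the pairs consisting of a round $j$ and a permit $(Q,\zeta)$ owned by the end of that round, such that $j<j(Q)$ and $\zeta$ agrees with $\eta$ in the first $j$ bits. Future bits are independent of the past, so each purchase contributes at most $1+1/2+\dots=2$ in expectation. Thus $\mathbb EZ\le2\,\mathbb EA$.

If $A\le M/2$, some heavy pair $(p,\tau)$ lies in no rectangle for which a permit is bought. In each of the $M$ rounds of day $\tau$, its request is then served by a permit whose rectangle has not yet begun. So $Z\ge M$.

In all cases $A+Z\ge M/2$, and hence $\mathbb EA\ge M/6$. By averaging, every randomized algorithm pays at least $\ell/24$ times the fractional cost for some $\eta$. Finally, requests have size at most $M2^{M2^\ell}\le2^{2^{3\ell}}$. Take $\ell=\lfloor\frac13\log\log d\rfloor$. ∎

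## 4 Prediction-augmented algorithm

The rounding algorithms accept any feasible nondecreasing fractional input. They therefore preserve every cost bound of a fractional learning-augmented algorithm, up to their loss. We record the basic case, which uses the standard rule for switching between two covering solutions.

**Theorem 4.** *Let $\beta$ be the loss in Theorem 1(b) or in Theorem 2, and put $R=2\beta\ln(1+d)$.*

*(a) Without predictions, there is an $R$-competitive randomized algorithm.*

*(b) For fractional predictions, there is a $2\beta$-consistent and $2R$-robust algorithm.*

*(c) For integral predictions and every $\varepsilon>0$, there is a $(1+\varepsilon)$-consistent and $(1+1/\varepsilon)R$-robust algorithm.*

*Proof.* Run step 6 with $\theta=1$ on all requests, starting from the zero vector. The resulting solution $z$ costs at most $2\sum_ty_t$. By (7) and weak duality, $c(z)\le2\ln(1+d)\,OPT$. Rounding $z$ proves (a).

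Now let $A^t$ be any feasible nondecreasing online solution. At step $t$, take the coordinatewise maximum of the current vector with $\Pi^t$ if $\varepsilon c(\Pi^t)\le c(A^t)$, and with $A^t$ otherwise. The final vector is the maximum of the last copied $\Pi^t$ and the last copied $A^t$. Its cost is therefore at most

$$\min\{(1+\varepsilon)\,c(\Pi),\ (1+1/\varepsilon)\,c(A^n)\}.$$

For (b), use $A=z$ and $\varepsilon=1$, and round the result. For (c), let $A$ be the integral solution from (a). ∎

**Remark 2.** A leasing problem with gap $\alpha^*$ has competitive ratio $O(\alpha^*\log(1+d))$. The consistency $O(\alpha^*)$ in (b) is then of optimal order, because the prediction may be the fractional optimum. For $K\ge2$ parking permit types on fixed intervals we recover Meyerson's order $O(\log K)$, with much larger constants than the specialized algorithms.

Totally unimodular and balanced constraint matrices have $\alpha=1$, and systems of linear shallow-cell complexity have $\alpha=O(1)$ (Chan et al., 2012). For all of them the competitive ratio is $O(\log d\log\log d)$, independently of the size of the system.

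## 5 Conclusions

We showed that the optimal loss of supported online rounding is, up to an absolute constant, the offline integrality gap with release dates. For leasing with arbitrary intervals and prices, this is the ordinary integrality gap. Under a bounded hereditary gap alone, the optimal worst-case loss is $\Theta(\log\log d)$.

Two questions remain open here. We do not know whether the dependence on $\alpha$ in Theorem 2 can be made linear. Also, Theorem 3 concerns the rounding of a given fractional solution, so it does not exclude an $O(\alpha\log d)$-competitive algorithm that chooses its own.

## References

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

Anonymous. The primal-dual learning augmented algorithm for parking permit problem with three permit types. Manuscript under review, n.d.

E. Bamas, A. Maggiori, and O. Svensson. The primal-dual method for learning augmented algorithms. *NeurIPS*, 2020.

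C. Berge. Balanced matrices. *Mathematical Programming*, 2, 1972.

S. Bhore, A. Gupta, and A. Kumar. Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293, 2026.

N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. *IPCO*, 2010.

T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*, 2012.

C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1), 1975.

D. Hathcock, A. Subramanian, S. W. Umboh, and M. Zlatin. Weighted and unweighted online connectivity augmentation via geometric hitting set. arXiv:2611.08570, 2026.

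A. Meyerson. The parking permit problem. *FOCS*, 2005.

J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS*, 26(3), 2013.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

D. Pálvölgyi. Note on polychromatic coloring of hereditary hypergraph families III. arXiv:2611.28664, 2026.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.

K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. *STOC*, 2010.
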